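\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ppn}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dto}{\Rightarrow}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diam}{diam}

\title[Detection Thresholds for the Nearest Neighbor Test]{Detection Thresholds for the Nearest Neighbor Two-Sample Test: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bhattacharya (2020) found the detection thresholds and the local power of the two-sample test built on the $K$-nearest neighbor graph, including a phase transition after dimension eight. We give a short proof of this theorem. The mean of the statistic splits exactly into a chi-square type distance and a sum of increments along edges. The displacements from a point to its nearest neighbors add up to a gradient, so integration by parts evaluates this sum from the first-order behavior of the neighbors alone. The proof uses no expansion of edge probabilities and no limit theorem for stabilizing functionals. It confirms all the exponents and corrects two constants in the original statement: one is too large by a factor of two, and the other lacks a boundary integral that can reverse its sign.
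\end{abstract}

\maketitle

\section{Introduction}

Suppose that two independent samples are drawn from densities $f$ and $g$ on $\R^d$, and that we wish to test
\[
H_0:f=g\quad\text{against}\quad H_1:f\ne g .
\]
Throughout, $d$ is fixed and the expected sample sizes $N_1,N_2$ satisfy
\[
N:=N_1+N_2\to\infty,\qquad p_N:=N_1/N\to p\in(0,1),\qquad q_N:=N_2/N\to q:=1-p .
\]

Friedman and Rafsky \cite{FR} proposed counting the edges that join the two samples in a geometric graph on the pooled data. Schilling \cite{Sch} and Henze \cite{H} analyzed this test for the $K$-nearest neighbor ($K$-NN) graph. It is consistent, but has no power at the parametric rate \cite{B19}. The rates at which it acquires power were found by Bhattacharya \cite[Theorem 4.2]{B}, and that theorem is our subject. Later work treats several samples \cite{HS}, growing $K$ \cite{Kan}, and Gaussian data in growing dimension \cite{Chen}.

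\subsection{The Poissonized $K$-NN test}

As in \cite{B}, the samples are independent Poisson processes with intensities $N_1f$ and $N_2g$. Equivalently, their union $\cZ$ is a Poisson process with intensity $N\phi$, where $\phi=p_Nf+q_Ng$, and each $x\in\cZ$ independently receives label 1 with probability $p_Nf(x)/\phi(x)$ and label 2 otherwise.

Fix $K\ge1$. Write $x\to y$ if $y$ is one of the $K$ points of $\cZ\setminus\{x\}$ closest to $x$. If there are fewer than $K$ such points we use all of them; this event is exponentially unlikely, so the convention is immaterial. The statistic is
\[
T=\sum_{x\to y}\mathbf 1\{x\text{ has label 1 and }y\text{ has label 2}\},
\]
and the test rejects when
\begin{equation}\label{test}
N^{-1/2}(T-\E_{H_0}T)\le\sigma_Kz_\alpha .
\end{equation}
Here $z_\alpha=\Phi^{-1}(\alpha)$, $\Phi$ is the standard normal distribution function, and $\sigma_K^2$ is the asymptotic null variance, given in \eqref{sigma}.

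\subsection{Summary of results}

The proof in \cite{B} starts from a central limit theorem (CLT) for stabilizing graphs under general alternatives. It then differentiates the probability of an edge up to three times in the parameter, and expands the resulting double integrals in the edge length. The leading terms of the gradient cancel, so second-order expansions are required. We obtain every regime of the theorem, for all $d$ and $K$ and any compact convex support, from three observations.

\begin{enumerate}
\item[1.] Under local alternatives, $\E(T\mid\cZ)$ fluctuates like a multiple of the Poisson variable $|\cZ|$, by the Poincar\'e inequality. Of the CLT argument in \cite{B} we keep only the idea of conditioning on $\cZ$ and using a dependency graph. The general CLT of \cite{B} is neither used nor reproved.
\item[2.] The shift in the mean satisfies an exact identity, \eqref{exact}. Its first term is a multiple of the Henze--Penrose divergence \cite{HP} and gives the quadratic part of the shift directly.
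\item[3.] The second term is governed by the sum of the displacements from a point to its neighbors. This sum is a gradient, so integration by parts performs the cancellation exactly, before any limit is taken.
\end{enumerate}

The function whose gradient appears in the third step is, up to a constant, the squared distance to a measure of Chazal, Cohen-Steiner and M\'erigot \cite{CCM}; see also \cite{GMM}. Its use in computing the mean appears to be new. The interior part of the resulting limit has the form of the matching bias of Abadie and Imbens \cite{AI}. Viel, Truquet and Yamane \cite{VTY} bound that bias in the presence of a boundary and expand it away from the boundary. Boundary terms are also known for moments of nearest neighbor distances \cite{LLC} and for the local power of certain rank tests \cite{CGZ}.

The theorem cannot be proved exactly as printed in \cite{B}. Two of its constants need correction (Remark \ref{rem:constants}), and its regularity conditions must be taken in a uniform sense, as the proofs there do (Remark \ref{rem:assumption}).

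\subsection{Organization}

Section \ref{sec:clt} states the assumptions and the CLT. Section \ref{sec:power} contains the main theorem, an outline of its proof and two examples. Complete proofs are in Appendices \ref{app:clt} and \ref{app:main}.

\section{Distribution under local alternatives}\label{sec:clt}

Let $\{f(\cdot|\theta)\}_{\theta\in\Theta}$, with $\Theta\subseteq\R^m$, be a family of densities. Fix $\theta_1\in\Theta$ and take
\[
f=f(\cdot|\theta_1),\qquad g=f(\cdot|\theta_1+\eps_N),\qquad \eps_N\to0 .
\]
We write $v\in C^2(S)$ if $v$ and its first two derivatives extend continuously from the interior of $S$ to $S$.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item[(a)] The densities vanish outside a compact convex set $S$ with nonempty interior. The density $f$ is continuous on $S$ and has bounded derivatives up to order three in the interior.
\item[(b)] There is a score function $s:S\to\R^m$, with coordinates in $C^2(S)$, such that uniformly in $x\in S$
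\[
f(x|\theta_1+\eps)=f(x)\{1+\eps^\top s(x)+O(\|\eps\|^2)\}\qquad\text{as }\eps\to0 .
\]
\item[(c)] The Fisher information $I=\int_S ss^\top f$ is positive definite.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:assumption}
Assumption 4.1 of \cite{B} asks for a compact convex support, positive Fisher information, three derivatives of $f(x|\theta)$ and $\nabla_\theta f(x|\theta)$ in $x$, and three of $f(x|\theta)$ in $\theta$. The proofs there treat these derivatives, and also $1/f$, as uniformly bounded. In that setting (b) is Taylor's theorem with $s=\nabla_\theta f(\cdot|\theta_1)/f$, so Assumption \ref{ass} holds. Without any control of the score, the printed statement can be meaningless (Section \ref{sec:score}).

Assumption \ref{ass} also allows $f$ to vanish. This is relevant to the one remaining condition in \cite{B}, namely $\int_{\partial S}f=0$. With Lebesgue measure, as in the truncated normal examples of \cite{B}, that condition is vacuous. With surface measure it says that $f=0$ on $\partial S$. We allow either reading.
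\end{remark}

Consider the $K$-NN graph of a unit-rate Poisson process on $\R^d$ with the origin added. Let $\xi_1,\dots,\xi_K$ be the nearest neighbors of the origin, $D^\downarrow$ its in-degree, and $D^+$ the number of points joined to it in both directions.

\begin{ppn}\label{clt}
Under Assumption \ref{ass}, for every sequence $\eps_N\to0$, including $\eps_N\equiv0$, the variable $N^{-1/2}(T-\E T)$ converges in law to a centered normal with variance
\begin{equation}\label{sigma}
\sigma_K^2=pq\bigl\{(p-q)^2K^2+p^2\Var D^\downarrow\bigr\}+p^2q^2\bigl(K+\E D^+\bigr)+p^2q^2K^2 .
\end{equation}
\end{ppn}

The proof is in Appendix \ref{app:clt}.

\section{Local power of the $K$-NN test}\label{sec:power}

\subsection{Power against local alternatives}

Put $C_{K,2}=\E\sum_{i=1}^K\|\xi_i\|^2$. For $d\ge8$ and $v\in C^2(S)$ define
\begin{equation}\label{Lambda}
\Lambda(v)=\frac{C_{K,2}}{2d}\biggl\{\int_Sf^{-2/d}\bigl(f\Delta v+2\nabla f\cdot\nabla v\bigr)-d\bigl(2^{2/d}-1\bigr)\int_{\partial S}f^{1-2/d}\,\partial_nv\biggr\}.
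\end{equation}
Here $\Delta$ is the Laplacian and $\partial_n$ is the outward normal derivative. From now on, integrals over $\partial S$ use surface measure, and integrands containing a negative power of $f$ are zero where $f=0$. For $d\le7$ set $\Lambda=0$. Finally, let
\[
a(h)=-\frac{p^2q}{\sigma_K}\,\Lambda(h^\top s),\qquad b(h)=\frac{p^2q^2K}{\sigma_K}\,h^\top Ih .
\]

\begin{thm}[{\cite[Theorem 4.2]{B}, with corrected constants}]\label{main}
Under Assumption \ref{ass}, the power of the test \eqref{test} has the following limits.
\begin{enumerate}
\item[(a)] Let $d\le8$.
\begin{itemize}
\item[--] If $N^{1/4}\eps_N\to0$, the limit is $\alpha$.
\item[--] If $N^{1/4}\eps_N\to h$, it is $\Phi(z_\alpha+b(h))$ for $d\le7$, and $\Phi(z_\alpha+a(h)+b(h))$ for $d=8$.
\item[--] If $N^{1/4}\|\eps_N\|\to\infty$, it is $1$.
\end{itemize}
\item[(b)] Let $d\ge9$.
\begin{itemize}
\item[--] If $N^{1/2-2/d}\eps_N\to0$, the limit is $\alpha$.
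\item[--] If $N^{1/2-2/d}\eps_N\to h$, it is $\Phi(z_\alpha+a(h))$.
\item[--] If $N^{1/2-2/d}\|\eps_N\|\to\infty$ and $N^{2/d}\eps_N\to0$, it is $0$ when $a(\eps_N/\|\eps_N\|)$ has a negative limit and $1$ when that limit is positive.
\item[--] If $N^{2/d}\eps_N\to h$, it is $0$ when $a(h)+b(h)<0$ and $1$ when $a(h)+b(h)>0$.
\item[--] If $N^{2/d}\|\eps_N\|\to\infty$, it is $1$.
\end{itemize}
\end{enumerate}
\end{thm}

\begin{remark}\label{rem:constants}
The constants compare with those of \cite{B} as follows.
\begin{enumerate}
\item[(a)] The coefficient $b_{K,\theta_1}$ of \cite{B} equals $2b$. The Hessian found in \cite[Lemma B.2]{B} is consistent with our value, but the factor $\frac12$ of Taylor's formula is then dropped.
\item[(b)] For $v=h^\top s$, the quotient rule gives
\[
h^\top\nabla_\theta\frac{\Delta f(\cdot|\theta)}{f(\cdot|\theta)}\bigg|_{\theta_1}=\frac{\Delta(fv)-v\Delta f}{f}=\frac{f\Delta v+2\nabla f\cdot\nabla v}{f}.
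\]
So the coefficient $a_{K,\theta_1}$ of \cite{B} is our $a$ without the boundary integral, and the two agree when $f=0$ on $\partial S$. The expansions in \cite{B} are used uniformly over $S$, but they fail within distance of order $N^{-1/d}$ of $\partial S$.
\item[(c)] The variance \eqref{sigma} is the sum of the two null variance components in \cite{B}. The simplified display of that sum in \cite[Remark 4.1]{B} omits the term with $\E D^+$.
\end{enumerate}
\end{remark}

\subsubsection{Proof outline}

By Proposition \ref{clt}, only $\E T-\E_{H_0}T$ has to be found. If the two ends of each edge had the same label probabilities, this difference would be asymptotic to $-Np^2q^2K\,\eps_N^\top I\eps_N$. The correction is essentially $p^2q$ times the expected sum of the increments of $\eps_N^\top s$ along the edges. Integration by parts turns that sum into an integral of squared edge lengths, so it is $O(N^{1-2/d}\|\eps_N\|)$ for $d\ge8$ and negligible for $d\le7$. The regimes come from comparing these two terms with each other and with $\sqrt N$.

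\subsection{Examples}

\subsubsection{The boundary term can decide the power}

Let $S$ be the unit ball, $f(x|\theta)\propto e^{\theta\|x\|^2}$ on $S$, $\theta_1=0$ and $d\ge9$. Then $f=1/|S|$, and $s(x)$ is $\|x\|^2$ minus a constant. For $v=s$, both integrals in \eqref{Lambda} equal $2d|S|^{2/d}$. Since $d(2^{2/d}-1)>2\log2>1$, we get $\Lambda(s)<0$. Hence the power against $\eps_N=N^{-1/4}$ tends to $1$, whereas the formula without the boundary term predicts $0$.

\subsubsection{An unbounded score}\label{sec:score}

Let $S=[0,1]^d$, $f(x|\theta)\propto x_1^2+\theta x_1+\theta^2$ and $\theta_1=0$. This family is smooth in $(x,\theta)$ and has finite positive Fisher information. However, the integrand defining $a_{K,\theta_1}(1)$ in \cite{B} is a nonzero multiple of $x_1^{-1-4/d}$, which is not integrable.

\appendix

\section{Proof of the CLT under local alternatives}\label{app:clt}

In both appendices $N$ is large, $\delta=\|\eps_N\|$, and $\dto$ denotes convergence in law. The positive constants $c,C$ do not depend on $N$ or $x$. On $\{f>0\}$, which almost surely contains $\cZ$, the probabilities of labels 1 and 2 are $p_N-u$ and $q_N+u$, where by Assumption \ref{ass}(b)
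\begin{equation}\label{u}
u=p_Nq_N\frac{g-f}{\phi}=p_Nq_N\,\eps_N^\top s+w,\qquad |w|\le C\delta^2,\qquad|\phi-f|\le C\delta f .
\end{equation}

\subsection{Preliminaries}

We use three standard probabilistic tools. The first two are Mecke's formula and the Poincar\'e inequality \cite[Theorems 4.1 and 18.7]{LP}: for bounded $G$ and square integrable $H(\cZ)$,
\begin{align*}
\E\sum_{x\in\cZ}G(x,\cZ)&=N\int\E\,G(x,\cZ\cup\{x\})\,\phi(x)\dd x,\\
\Var H(\cZ)&\le N\int\E\bigl\{H(\cZ\cup\{x\})-H(\cZ)\bigr\}^2\phi(x)\dd x .
\end{align*}
The third is the normal approximation for dependency graphs \cite[Theorem 2.7]{CS}. If $W$ is a sum of $n$ indicators with a dependency graph of maximum degree at most $k$, then the Kolmogorov distance from the standardized $W$ to the standard normal law is at most $C_k\,n(\Var W)^{-3/2}$.

For $x\in S$, consider the graph on $\cZ\cup\{x\}$. Let $\cN(x)$ be the set of out-neighbors of $x$. Let $D_x^\uparrow$, $D_x^\downarrow$ and $D_x^+$ count its out-neighbors, in-neighbors and mutual neighbors. Ties between distances occur only on null sets and are ignored. The next lemma is classical, and its proof is Stone's cone argument \cite{St}.

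\begin{lem}\label{local}
\leavevmode
\begin{enumerate}
\item[(a)] All degrees are at most $C$, and inserting a point changes at most $C$ edges.
\item[(b)] If $x$ is interior to $S$ and $f(x)>0$, then
\[
(D_x^\uparrow,D_x^\downarrow,D_x^+)\dto(K,D^\downarrow,D^+),\qquad N^{1/d}(\cN(x)-x)\dto f(x)^{-1/d}\{\xi_1,\dots,\xi_K\}.
\]
Moreover, $\E D^\downarrow=K$.
\item[(c)] If $x\in\partial S$ has a unique supporting hyperplane and $f(x)>0$, then the ordered distances from $x$ to its neighbors, multiplied by $N^{1/d}$, converge in law to $(f(x)/2)^{-1/d}(\|\xi_i\|)_{i\le K}$.
\end{enumerate}
\end{lem}

\begin{proof}
Cover $\R^d$ by finitely many solid cones with apex $x$ and angular diameter less than $\pi/3$. If $y,z$ lie in one cone and $0<\|z-x\|\le\|y-x\|$, then $\|z-y\|<\|x-y\|$. So an in-neighbor of $x$ is among the $K$ points of its cone closest to $x$. Inserting $x$ creates only edges at $x$ and destroys at most one edge for each in-neighbor. This proves (a).

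The process $N^{1/d}(\cZ-x)$ has intensity $z\mapsto\phi(x+N^{-1/d}z)$. This converges locally in $L^1$ to the constant $f(x)$ in case (b), and to $f(x)$ times the indicator of a half-space in case (c). Hence the process converges in total variation on every ball. Once $B(0,t)$ contains $K$ points, it determines the out-neighbors of the origin. Once each cone contains $K$ points of $B(0,t)$, the ball $B(0,2t)$ determines the degrees. Letting $t\to\infty$ gives the limits. For (c), note that the distances from the origin to a homogeneous Poisson process on a half-space have the same law as for one of half the intensity on $\R^d$.

Finally, $\sum_{x\in\cZ}(D_x^\downarrow-D_x^\uparrow)=0$, so $\int\E(D_x^\downarrow-D_x^\uparrow)\phi(x)\dd x=0$ by Mecke's formula. Bounded convergence gives $\E D^\downarrow=K$.
\end{proof}

\subsection{Proof of Proposition \ref{clt}}

The graph has $K|\cZ|+O(1)$ edges. Therefore
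\[
M:=\E(T\mid\cZ)=\sum_{x\to y}(p_N-u(x))(q_N+u(y))=p_Nq_NK|\cZ|+H+O(1),
\]
where $H$ is a sum of edge weights of size $O(\delta)$. Inserting a point changes $H$ by $O(\delta)$, so $\Var H=O(N\delta^2)=o(N)$ by the Poincar\'e inequality. As $|\cZ|$ is Poisson with mean $N$, the variable $N^{-1/2}(M-\E M)$ is asymptotically normal with variance $p^2q^2K^2$, the last term of \eqref{sigma}.

Now condition on $\cZ$. Suppose first that $u=0$, and write the indicator of label 1 at $x$ as $p_N+\eta_x$. Then
\[
T-M=\sum_{x\in\cZ}(q_ND_x^\uparrow-p_ND_x^\downarrow)\eta_x-\sum_{x\to y}\eta_x\eta_y .
\]
Distinct monomials in the $\eta_x$ are orthogonal, so the conditional variance is
\[
V=\sum_{x\in\cZ}\bigl\{p_Nq_N(q_ND_x^\uparrow-p_ND_x^\downarrow)^2+p_N^2q_N^2(D_x^\uparrow+D_x^+)\bigr\}.
\]
For general $u$ we have $\Var(T\mid\cZ)=V+O(\delta|\cZ|)$, because only $O(|\cZ|)$ pairs of edges share a vertex and each covariance moves by $O(\delta)$. By Mecke's formula and Lemma \ref{local}, $\E V/N\to\kappa^2:=\sigma_K^2-p^2q^2K^2>0$. Inserting a point changes $V$ by $O(1)$, so $\Var V=O(N)$. Hence $\Var(T\mid\cZ)/N\to\kappa^2$ in probability.

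Given $\cZ$, joining edges that share a vertex yields a dependency graph of bounded degree for the at most $K|\cZ|$ summands of $T$. The normal approximation above therefore gives
\[
\E\bigl(e^{it(T-M)/\sqrt N}\bigm|\cZ\bigr)\to e^{-t^2\kappa^2/2}\quad\text{in probability}.
\]
Multiply by $e^{it(M-\E M)/\sqrt N}$ and take expectations. The limit is $e^{-t^2\sigma_K^2/2}$. \qed

\section{Proof of Theorem \ref{main}}\label{app:main}

Let $\gamma=\min\{1/4,2/d\}$. For a bounded function $v$ put
\[
L_N(v)=\E\int_Sf(x)\sum_{y\in\cN(x)}\bigl(v(y)-v(x)\bigr)\dd x .
\]

\begin{lem}[Limit of the edge increments]\label{drift}
For every $v\in C^2(S)$, we have $N^\gamma L_N(v)\to\Lambda(v)$.
\end{lem}

We first deduce the theorem, and then prove the lemma in Sections \ref{sec:parts} and \ref{sec:moment}.

Since $N\phi\,(p_N-u)=N_1f$, Mecke's formula gives
\[
\E T=N_1\,\E\int_Sf(x)\sum_{y\in\cN(x)}(q_N+u(y))\dd x .
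\]
The number $K_N=\E|\cN(x)|=\E\min\{K,|\cZ|\}$ is the same under both hypotheses and tends to $K$. Under $H_0$ we have $u=0$. Consequently
\begin{equation}\label{exact}
\E T-\E_{H_0}T=N_1\Bigl\{K_N\int_Sfu+L_N(u)\Bigr\}.
\end{equation}
For the first term, $\int\phi u=0$ and $f-\phi=-q_N(g-f)$ give
\[
\int fu=-p_Nq_N^2\int\frac{(g-f)^2}{\phi}=-pq^2\,\eps_N^\top I\eps_N+o(\delta^2).
\]
For the second term, split $u$ as in \eqref{u}. Replacing the weight $f$ by $\phi$ in $L_N(w)$ costs $O(\delta^3)$. Also,
\[
\sum_{x\to y}(w(y)-w(x))=\sum_{x\in\cZ}w(x)(D_x^\downarrow-D_x^\uparrow).
\]
Applying Mecke's formula to both sides, and then Lemma \ref{local} with bounded convergence, we get
\[
|L_N(w)|\le C\delta^2\int\bigl|\E(D_x^\downarrow-D_x^\uparrow)\bigr|\,\phi(x)\dd x+C\delta^3=o(\delta^2).
\]
Lemma \ref{drift}, applied to each coordinate of $s$, now yields
\[
L_N(u)=pq\,N^{-\gamma}\Lambda(\eps_N^\top s)+o(\delta N^{-\gamma}+\delta^2).
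\]
With $h_N=N^\gamma\eps_N$, the identity \eqref{exact} becomes
\begin{equation}\label{shift}
\mu_N:=\frac{\E_{H_0}T-\E T}{\sigma_K\sqrt N}=N^{1/2-2\gamma}\bigl\{a(h_N)+b(h_N)+o(\|h_N\|+\|h_N\|^2)\bigr\}.
\end{equation}

Convergence to a continuous distribution function is uniform, so by Proposition \ref{clt} the power is $\Phi(z_\alpha+\mu_N)+o(1)$. Recall that $a$ is linear, that $a=0$ for $d\le7$, and that $b(h)\ge c\|h\|^2$.
\begin{itemize}
\item[1.] If $d\le8$, the prefactor in \eqref{shift} is $1$ and $h_N=N^{1/4}\eps_N$. This gives the three cases of (a).
\item[2.] If $d\ge9$, the prefactor diverges and $h_N=N^{2/d}\eps_N$. This gives the last two cases of (b). In the first three cases $h_N\to0$, so \eqref{shift} reads $\mu_N=a(k_N)+o(\|k_N\|)$ with $k_N=N^{1/2-2/d}\eps_N$, and these cases follow too. \qed
\end{itemize}

\subsection{Proof of Lemma \ref{drift}: Integration by parts}\label{sec:parts}

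Fix $\cZ$ and define
\[
F(x)=\min\Bigl\{\frac12\sum_{y\in A}\|x-y\|^2:\ A\subseteq\cZ,\ |A|=\min\{K,|\cZ|\}\Bigr\}.
\]
As a minimum of finitely many quadratics, $F$ is Lipschitz on $S$. Off $\cZ$ and finitely many hyperplanes, the minimizer is $\cN(x)$ and is locally constant. Hence
\[
\sum_{y\in\cN(x)}(y-x)=-\nabla F(x)\qquad\text{for almost every }x .
\]
It follows that $\sum_{y\in\cN(x)}(v(y)-v(x))=-\nabla v(x)\cdot\nabla F(x)+Q(x)$, where
\[
Q(x)=\sum_{y\in\cN(x)}\bigl\{v(y)-v(x)-\nabla v(x)\cdot(y-x)\bigr\}.
\]
The boundary of a convex body is Lipschitz. So almost every boundary point has a unique supporting hyperplane, and the divergence theorem holds for Lipschitz vector fields \cite[Section 4.3]{EG}. Applying it to $Ff\nabla v$ gives the exact formula
\begin{equation}\label{parts}
L_N(v)=\E\int_S\bigl\{F\dv(f\nabla v)+fQ\bigr\}-\E\int_{\partial S}Ff\,\partial_nv .
\end{equation}

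Let $R(x)$ be the largest distance from $x$ to a point of $\cN(x)$, or $0$ if there is none. Then $F+|Q|\le CR^2$. Thus the integrands in \eqref{parts} are dominated by $CR^2\dd\nu$, where $\nu$ is the finite measure with density $f+\|\nabla f\|$ on $S$ and surface density $f$ on $\partial S$.

\begin{lem}[Moment bound]\label{moment}
There is $\beta>\gamma$ such that $\int\E(NR^d)^\beta\dd\nu\le C$.
\end{lem}

Suppose $d\le7$. Decreasing $\beta$, we may assume $1/4<\beta\le2/d$. As $R$ is bounded, $R^2\le CR^{d\beta}$. Therefore $L_N(v)=O(N^{-\beta})=o(N^{-1/4})$, as required.

Suppose $d\ge8$. Then $N^{2/d}R^2=(NR^d)^\gamma$ is uniformly integrable under $\nu\otimes\mathbb P$. So after multiplying \eqref{parts} by $N^{2/d}$, we may replace the integrands by their limits in law at $\nu$-almost every $x$. We have $f>0$ $\nu$-almost everywhere, because $\nabla f$ vanishes at interior zeros of $f$. At interior points, Lemma \ref{local}(b) gives
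\[
N^{2/d}F\dto\tfrac12f^{-2/d}\sum_i\|\xi_i\|^2,\qquad N^{2/d}Q\dto\tfrac12f^{-2/d}\sum_i\xi_i^\top(\nabla^2v)\,\xi_i .
\]
On the boundary, the first limit is multiplied by $2^{2/d}$, by Lemma \ref{local}(c). By rotation invariance, $\E\sum_i\xi_i\xi_i^\top$ is $C_{K,2}/d$ times the identity matrix. Hence
\begin{equation}\label{limit}
N^{2/d}L_N(v)\to\frac{C_{K,2}}2\biggl\{\int_Sf^{-2/d}\Bigl(\dv(f\nabla v)+\frac1df\Delta v\Bigr)-2^{2/d}\int_{\partial S}f^{1-2/d}\partial_nv\biggr\}.
\end{equation}
This equals $\Lambda(v)$, as one sees by subtracting from the braces the identity
\[
\int_Sf^{-2/d}\Bigl(\dv(f\nabla v)-\frac2d\nabla f\cdot\nabla v\Bigr)-\int_{\partial S}f^{1-2/d}\partial_nv=0 .
\]
The identity is the divergence theorem for $f^{1-2/d}\nabla v$. If $f$ has zeros, use $(f+t)^{1-2/d}\nabla v$ and let $t\downarrow0$; the dominating function $f^{-2/d}\|\nabla f\|$ is integrable by \eqref{glaeser} below. \qed

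\subsection{Proof of Lemma \ref{moment}}\label{sec:moment}

Fix $x\in S$. For $0<t\le1$, the sets $S_t=x+t(S-x)$ increase with $t$, lie in $S$, and are within distance $t\diam S$ of $x$. Let $A_t$ be the average of $f$ over $S_t$, and let $\lambda(x)=\inf_tA_t$. If $R(x)>t\diam S$, then $S_t$ contains fewer than $K$ points. Their number is Poisson with mean at least $N_1|S|\lambda(x)t^d$. Integrating in $t^d$ and using $\int_0^\infty\mathbb P(\mathrm{Pois}(\tau)<K)\dd\tau=K$, we obtain
\begin{equation}\label{tail}
\E\,NR(x)^d\le C/\lambda(x).
\end{equation}
If $f$ is bounded below on $S$, this proves the lemma with $\beta=1$, and the proof of Theorem \ref{main} is complete.

The rest is needed only when $f$ has zeros. Take $\beta=3/(3+\max\{d,6\})$, so that $\gamma<\beta\le1/3$ and $\beta(1+d/3)\le1$.

\emph{The parts of $\nu$ with density $f$.} Let $P$ be the quadratic Taylor polynomial of $f$ at $x$. By equivalence of norms on quadratic polynomials, $\sup_{S_t}|P|$ is at most $C$ times the average of $|P|$ over $S_t$. The constant depends only on $S$, since $S_t$ is homothetic to $S$. Thus $f(x)=P(x)\le C(A_t+t^3)$. If $f(x)>0$, put $t_0=cf(x)^{1/3}\le1$ with $c$ small. Then $A_t\ge f(x)/(2C)$ for $t\le t_0$, while $A_t\ge t_0^dA_{t_0}$ for $t\ge t_0$. So $\lambda\ge cf^{1+d/3}$. By \eqref{tail} and Jensen's inequality, $f\,\E(NR^d)^\beta\le C$ on all of $S$, including its boundary.

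\emph{The part with density $\|\nabla f\|$.} It suffices to treat the exponent $1/3$. Where $f>0$, Young's inequality gives
\begin{equation}\label{young}
\|\nabla f\|\,(NR^d)^{1/3}\le\|\nabla f\|^{3/2}f^{-1/2}+fNR^d .
\end{equation}
For the first term we use Glaeser's argument \cite{Gl}. Let $\rho$ be the distance from $x$ to $\partial S$. For small $c$, Taylor's formula gives $0\le f(x-c\rho\nabla f(x))\le f(x)-\frac c2\rho\|\nabla f(x)\|^2$. Hence
\begin{equation}\label{glaeser}
\|\nabla f\|\,f^{-1/2}\le C\rho^{-1/2}.
\end{equation}
The right side is integrable, because $\{x\in S:\rho<t\}$ has volume $O(t)$. Since $\nabla f$ is bounded, the first term of \eqref{young} is integrable too.

For the second term, $f\le C\phi$ and Mecke's formula give $\E\int fNR^d\le C\,\E\sum_{x\in\cZ}R(x)^d$. This sum is bounded by a standard packing argument (see \cite{BD}). Indeed, if $\|z-x\|<R(x)$, then $x\to z$ once $z$ is inserted. By Lemma \ref{local}(a), the balls $B(x,R(x))$, $x\in\cZ$, therefore cover almost every point at most $C$ times. They all lie in a fixed bounded set, so their total volume is at most $C$. \qed

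\end{document}
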